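# The cost of learning mean-field control in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of episodic reinforcement learning for entropy-regularised mean-field control of a diffusion in dimension $d$. The drift and the costs are unknown functions of the state and of the population law, with $s$ derivatives in space. The optimum is non-degenerate, but no convexity is assumed. Without interaction, the best possible average regret over $n$ episodes is of order $n^{-2s/(2s+d)}$. With smooth interaction it is exactly the square root, $n^{-s/(2s+d)}$, and it is attained by a model-free policy gradient method that uses the total cost of one agent per episode. If the interaction is only Lipschitz, the rate drops to $(\log n)^{-2s/d}$, with a matching upper bound when $2s\le d$. All the lower bounds remain valid when the dynamics are known and the population law is observed.

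## 1 Introduction

In *mean-field control* (MFC), a planner prescribes one policy to a large population of interacting agents in order to minimise their average cost. When the model is unknown, the policy has to be learnt from repeated episodes. We refer to [8] for an overview of *reinforcement learning* (RL) for such problems.

Frikha, Germain, Laurière, Pham and Song [12] extended the continuous-time policy gradient of Jia and Zhou [17] to MFC, and proposed actor-critic algorithms driven by one representative agent. Their formula contains a new term, denoted by $\mathcal H_\theta$, which accounts for the effect of an agent on everybody else. It involves the derivative of the critic with respect to the population law, whereas an episode only shows the system along a single flow of laws. This raises the question that we answer here: how much does it cost to learn this term?

Later work has developed ways of perturbing or estimating the population law, in discrete time [16, 19] and in continuous time [3, 10]. Convergence rates for model-free policy gradient are known for linear-quadratic models [9, 13]. On the statistical side, [15, 20] give upper bounds for model-based learning in discrete time, and Huang, He and Krause [14] prove a lower bound for tabular MFC that is exponential in the number of states. To our knowledge, no published work gives a sharp rate for nonparametric MFC of diffusions.

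Our main result, Theorem 2.1, provides such rates. With $D=\varepsilon^{-d/(2s)}$, the number of episodes needed to bring the average regret down to $\varepsilon$ is as follows.

| Dependence on the population law | Number of episodes |
|---|---|
| none | $\asymp D/\varepsilon$ |
| smooth | $\asymp (D/\varepsilon)^2$ |
| Lipschitz, $2s\le d$ | between $e^{cD}$ and $e^{CD}$ |

The first line is a benchmark, and reflects the classical rate of nonparametric regression [22]. The second shows that mean-field interaction squares the cost of learning. The third shows that, under the usual Lipschitz assumptions and for $d\ge2$, the logarithm of the sample complexity is of order $\varepsilon^{-d/2}$.

Several of our tools come from bandit optimisation. We use the gradient estimator of Flaxman, Kalai and McMahan [11], whose behaviour for smooth strongly convex functions is studied in [1]. Our lower bound for smooth interaction is modelled on that of Shamir [21], and the one for Lipschitz interaction hides a good distribution, as in [14]. The main work is to bring a nonconvex control problem within reach of these tools without any loss in the rate. In particular, we show that optimal policies, although they depend on time and space, form a set of the same complexity as a class of functions of $d$ variables.

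Section 2 sets up the learning problem and states the main theorem. Section 3 presents the policy gradient method, and Section 4 contains the lower bounds. The analytic estimates are proved in Appendix A, and the two remaining upper bounds in Appendix B.

**Notations.** We set $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Q=[0,T]\times\mathbb T^d$, and identify measures with their densities. The norm of $L^q(\mathbb T^d)$ is $|\cdot|_q$, those of $L^2(Q)$ and $L^\infty(Q)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\|\phi\|_{C^s}=\sum_{j\le s}|\nabla^j\phi|_\infty$. Brackets denote integration or a scalar product. We write $L^2H^j=L^2(0,T;H^j(\mathbb T^d))$ and $P_t=e^{t\Delta/2}$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the known parameters $d,s,T,\lambda,\nu,\Lambda,\kappa$ introduced below.

## 2 Episodic formulation of mean-field control

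We work with an additive control, which is an instance of the separable form discussed in [12]. Fix a temperature $\lambda>0$ and a centred probability measure $\nu$ on $\mathbb R^d$, with compact support $A$ and invertible covariance. A *policy* is a measurable kernel $\pi(\mathrm da|t,x)$ on $A$, and $\alpha^\pi(t,x)$ is its mean. The exploratory dynamics on $\mathbb T^d$ and the cost are

$$
\mathrm dX_t=\big(\alpha^\pi(t,X_t)+b(X_t,\mu_t)\big)\mathrm dt+\mathrm dW_t,\qquad \mu_t=\mathrm{Law}(X_t),
$$

$$
J(\pi)=\mathbb E\Big[\int_0^T\big(f(X_t,\mu_t)+\lambda\,\mathrm{KL}(\pi(\cdot|t,X_t)\,|\,\nu)\big)\mathrm dt+g(X_T,\mu_T)\Big].
$$

The *model* $(\mu_0,b,f,g)$ is unknown, and $J^*=\inf_\pi J(\pi)$.

In episode $k$, the planner chooses a policy $\pi_k$ from past observations and private randomness. The population starts from $\mu_0$ and follows $\pi_k$. The planner observes the trajectory of one agent, its running costs, and its terminal cost plus an independent $\mathcal N(0,1)$ error. We denote by $Y_k$ the total observed cost, whose conditional mean is $J(\pi_k)$. The minimax average regret of a class $\mathcal M$ of models is

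$$
\mathrm{Reg}_n(\mathcal M)=\inf_{\text{algorithms}}\ \sup_{\mathcal M}\ \frac1n\sum_{k=1}^n\mathbb E\big[J(\pi_k)-J^*\big].
$$

For $p\in\mathbb R^d$, let $\pi_p(\mathrm da)\propto e^{-a\cdot p/\lambda}\nu(\mathrm da)$ be the Gibbs law, and set

$$
H(p)=-\lambda\log\int e^{-a\cdot p/\lambda}\nu(\mathrm da),\qquad h=\nabla H,\qquad L(a)=\sup_p\{H(p)-a\cdot p\}.
$$

The mean of $\pi_p$ is $h(p)$, and $h$ maps $\mathbb R^d$ onto the interior of the convex hull $\mathrm{co}(A)$. The matrix $-Dh(p)$ is $\lambda^{-1}$ times the covariance of $\pi_p$. It is bounded, and uniformly positive on bounded sets. Moreover $L\ge0=L(0)$, $H(0)=0$, $\nabla L(h(p))=-p$, and

$$
L(a)+a\cdot p-H(p)\ge c\,|a-h(p)|^2. \tag{2.1}
$$

A *feedback* is a measurable map $\alpha:Q\to\mathrm{co}(A)$, and $J(\alpha)$ is defined as above with $L(\alpha)$ in place of the entropy term. By the Gibbs variational principle, $J(\pi)\ge J(\alpha^\pi)$, with equality for Gibbs policies.

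For a function $\varphi(x,\mu)$, we write $\varphi_\mu(x,\mu)(y)$ for a jointly continuous flat derivative:

$$
\varphi(x,\mu')-\varphi(x,\mu)=\int_0^1\big\langle\varphi_\mu(x,\mu+\theta(\mu'-\mu)),\mu'-\mu\big\rangle\,\mathrm d\theta .
$$

Higher derivatives are defined by iteration. Fix an integer $s\ge1$ and numbers $\Lambda\ge1$, $\kappa>0$, and let $r=\lceil s(s+1)/d\rceil$. Below, $\varphi$ is any scalar component of $(b,f,g)$.

**Assumption 2.1.** We have $\mu_0\ge1/\Lambda$. The functions $\mu_0$, $\varphi(\cdot,\mu)$ and $\varphi_\mu(x,\mu)(\cdot)$ have $C^s$ norm at most $\Lambda$, for all $(x,\mu)$.

**Assumption 2.2.** There is a feedback $\alpha^*$ such that $J(\alpha)\ge J(\alpha^*)+\kappa\|\alpha-\alpha^*\|^2$ for every feedback $\alpha$.

**Assumption 2.3.** The flat derivatives of $\varphi$ of orders $1,\dots,r+2$ exist, are bounded by $\Lambda$, and are $\Lambda$-Lipschitz in their space variables.

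Under Assumption 2.1, $b$ is bounded and Lipschitz in total variation, so the state equation is weakly well posed [18]. We consider three nested classes:

- $\mathcal M_{\rm Lip}$ consists of the models satisfying Assumptions 2.1 and 2.2;
- $\mathcal M_{\rm sm}$ consists of those that also satisfy Assumption 2.3;
- $\mathcal M_0\subset\mathcal M_{\rm sm}$ consists of those in which $b,f,g$ do not depend on $\mu$.

**Theorem 2.1.** *There is $\kappa_0>0$, depending only on $(d,s,T,\lambda,\nu)$, such that the following holds for $\kappa\le\kappa_0$ and $n\ge2$.*

*(i) $\mathrm{Reg}_n(\mathcal M_0)\asymp n^{-2s/(2s+d)}$.*

*(ii) $\mathrm{Reg}_n(\mathcal M_{\rm sm})\asymp n^{-s/(2s+d)}$.*

*(iii) $\mathrm{Reg}_n(\mathcal M_{\rm Lip})\ge c(\log n)^{-2s/d}$. If $2s\le d$, then $\mathrm{Reg}_n(\mathcal M_{\rm Lip})\asymp(\log n)^{-2s/d}$.*

*The upper bounds hold for every $\kappa>0$. Those in (ii) and (iii) use only the numbers $Y_k$, and that in (iii) does not require Assumption 2.2. The lower bounds hold even if $\mu_0,b,f$ are known, so that the flow of every policy is known too.*

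**Proof.** See Section 3.2 and Appendix B for the upper bounds, and Section 4 for the lower bounds. $\square$

**Remark 2.1 (On the assumptions).** The Lions derivative of $\varphi$ is $\nabla_y\varphi_\mu$. For $s=1$, Assumption 2.1 is therefore the differentiable form of Lipschitz continuity in the 1-Wasserstein distance. For $s=2$, it bounds the derivatives that appear in Assumption 2.1 of [12].

Assumption 2.2 is a quantitative form of uniqueness and stability of the optimum, in the spirit of [4]. In a closely related model, these two properties hold for an open dense set of initial conditions [5]. By (2.1) and (2.4) below, Assumption 2.2 holds for a suitable $\kappa$ when $b$ does not depend on $\mu$ and the maps $\mu\mapsto\langle f(\cdot,\mu),\mu\rangle$, $\mu\mapsto\langle g(\cdot,\mu),\mu\rangle$ are convex. It also holds when the first two flat derivatives are small.

**Remark 2.2 (Scope).** Unlike [12], we take a unit diffusion coefficient and compact state and action spaces, and we add an error to the terminal cost. This error is needed only for the lower bounds in (i) and (ii). We do not determine the rate in (iii) when $2s>d$.

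We end this section with the two tools used throughout.

**Lemma 2.1.** *Under Assumption 2.1, the flows $\mu,\mu'$ of any two feedbacks $\alpha,\alpha'$ satisfy*

$$
c\le\mu\le C,\qquad \sup_t|\mu_t-\mu_t'|_2\le C\|\alpha-\alpha'\|,\qquad \|\mu-\mu'\|_\infty\le C\|\alpha-\alpha'\|^{1/(d+3)}.
$$

For two probability measures $m,m'$, define

$$
\mathcal T[\varphi](m,m')(y)=\int_0^1\!\!\int\varphi_\mu(x,m+\theta(m'-m))(y)\,m'(\mathrm dx)\,\mathrm d\theta,
$$

so that

$$
\langle\varphi(\cdot,m')-\varphi(\cdot,m),m'\rangle=\langle\mathcal T[\varphi](m,m'),m'-m\rangle. \tag{2.2}
$$

Let $\bar\alpha$ be a feedback with $L(\bar\alpha)$ bounded, let $m$ be its flow, and let $m'$ be the flow of any feedback. Consider the linear adjoint equation

$$
\begin{aligned}
-\partial_tv-\tfrac12\Delta v&=S:=L(\bar\alpha)+\bar\alpha\cdot\nabla v+F_t(\cdot,m_t)+\mathcal T[F_t](m_t,m_t'),\\
v_T&=g(\cdot,m_T)+\mathcal T[g](m_T,m_T'),
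\end{aligned}\tag{2.3}
$$

where $F_t(x,\mu)=f(x,\mu)+b(x,\mu)\cdot\nabla v(t,x)$. Without the terms in $\mathcal T$, $v$ would be the cost-to-go of a single agent. These terms play the role of $\mathcal H_\theta$ in [12].

**Proposition 2.1.** *Let Assumption 2.1 hold.*

*(i) Equation (2.3) has a unique mild solution with bounded gradient, and $\|\nabla v\|_\infty\le C(1+\|L(\bar\alpha)\|_\infty)$. For every feedback $\alpha$ with flow $\mu$,*

$$
J(\alpha)-J(\bar\alpha)=\int_Q\big[L(\alpha)-L(\bar\alpha)+(\alpha-\bar\alpha)\cdot\nabla v\big]\mu+\mathcal R(\mu), \tag{2.4}
$$

*where*

$$
\begin{aligned}
\mathcal R(\mu)={}&\int_0^T\big\langle\mathcal T[F_t](m_t,\mu_t)-\mathcal T[F_t](m_t,m_t'),\mu_t-m_t\big\rangle\mathrm dt\\
&+\big\langle\mathcal T[g](m_T,\mu_T)-\mathcal T[g](m_T,m_T'),\mu_T-m_T\big\rangle .
\end{aligned}
$$

*(ii) There is an optimal feedback $\alpha^*=h(p^*)$, with flow $\mu^*$ and cost $J^*$, such that $p^*=\nabla u$ and $u$ solves (2.3) for $\bar\alpha=\alpha^*$, $m=m'=\mu^*$. Moreover $\|p^*\|_\infty\le R$, where $R$ does not depend on the model.*

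**Proof.** Lemma 2.1 and Proposition 2.1 are proved in Appendix A.1. $\square$

## 3 Policy gradient method

In this section the model belongs to $\mathcal M_{\rm sm}$.

### 3.1 Parametrisation of the policies

Fix a smooth compactly supported map $\chi:\mathbb R^d\to\mathbb R^d$ that is the identity on the ball of radius $R+1$. *Playing* $p\in L^2(Q;\mathbb R^d)$ means using the Gibbs policy $\pi_{\chi(p(t,x))}$. We denote its cost by $\mathrm J(p)$.

The first result says that the time variable does not increase the number of parameters needed.

**Proposition 3.1.** *There are a compact convex set $\Theta\subset L^2(Q;\mathbb R^d)$ and subspaces $E_\delta$, $0<\delta\le1$, all independent of the model, such that $p^*\in\Theta$, $1\le\dim E_\delta\le C\delta^{-d/s}$, and*

$$
\|p\|_\infty\le R,\qquad \mathrm{dist}(p,E_\delta)\le C\delta\qquad\text{for all }p\in\Theta .
$$

The second result replaces convexity.

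**Proposition 3.2.** *(i) The function $\mathrm J$ has a $C$-Lipschitz gradient on $L^2(Q;\mathbb R^d)$.*

*(ii) There are $c_0,\varrho_0>0$, independent of the model, such that*

$$
\langle\nabla\mathrm J(p),p-p^*\rangle\ge c_0\|p-p^*\|^2\qquad\text{if }\|p\|_\infty\le R\text{ and }\|p-p^*\|\le\varrho_0 .
$$

**Proof.** See Appendices A.2 and A.3. $\square$

Since $p^*$ minimises $\mathrm J$, we have $\nabla\mathrm J(p^*)=0$. By part (i) and Assumption 2.2,

$$
\mathrm J(p)-J^*\le C\|p-p^*\|^2\ \ (p\in L^2),\qquad \mathrm J(p)-J^*\ge c\|p-p^*\|^2\ \ (p\in\Theta). \tag{3.1}
$$

### 3.2 The algorithm and its regret

Let $\delta_0>0$ be a small constant, chosen below, and let $\delta_k=k^{-s/(4s+2d)}$ for $k\ge1$.

> **Algorithm 1: Policy gradient with population-level exploration**
>
> **Input:** the number $n$ of episodes, and a finite $\delta_0$-net of $\Theta$ contained in $\Theta$.
>
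> **Initialisation:** play each point of the net $\lceil\sqrt n\rceil$ times. Let $p_1$ have the least average observed cost, and set $\mathcal C=\{p\in\Theta:\|p-p_1\|\le\varrho_0/2\}$.
>
> **For** $k=1,2,\dots$, until $n$ episodes have been used:
>
> 1. Draw $\zeta_k$ uniformly on the unit sphere of $E_{\delta_k}$.
> 2. Play $p_k+\delta_k\zeta_k$ and observe the total cost $Y_k$.
> 3. Set $G_k=\delta_k^{-1}(\dim E_{\delta_k})\,Y_k\zeta_k$.
> 4. Update $p_{k+1}=\mathrm{Proj}_{\mathcal C}\big(p_k-\frac{2}{c_0k}G_k\big)$.

All the agents share the perturbation $\zeta_k$, so it moves the population law. We use the following standard recursion, in which $\mathbb E_k$ is the expectation given the past.

**Lemma 3.1.** *Let $\mathcal C$ be a closed convex set of diameter at most $C$ in a Hilbert space, let $x_1,x^*\in\mathcal C$, and let $x_{k+1}=\mathrm{Proj}_{\mathcal C}(x_k-\frac2{c_0k}G_k)$. Put $w_k=x_k-x^*$. Suppose that, for some $\gamma\in(0,1/2]$,*

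$$
\langle\mathbb E_kG_k,w_k\rangle\ge c_0\|w_k\|^2-Ck^{-\gamma}\|w_k\|,\qquad \mathbb E_k\|G_k\|^2\le Ck^{1-2\gamma}.
$$

*Then $\mathbb E\|w_k\|^2\le C'k^{-2\gamma}$.*

**Proof.** The projection is non-expansive, so Young's inequality gives

$$
\mathbb E\|w_{k+1}\|^2\le(1-2/k)\,\mathbb E\|w_k\|^2+Ck^{-1-2\gamma}.
$$

We conclude by induction from $k=2$, using $(k+1)^{-2\gamma}\ge(1-1/k)k^{-2\gamma}$. $\square$

**Proof of the upper bound in Theorem 2.1(ii).**

*Step 1: initialisation.* Every policy played has bounded cost, so this stage contributes $O(\sqrt n)$ to the total regret. By Chebyshev's inequality, with probability at least $1-C/\sqrt n$, all the averages are within $\delta_0^2$ of their means. The complementary event also contributes $O(\sqrt n)$.

On the good event, (3.1) gives $\|p_1-p^*\|\le C\delta_0$, with $C$ independent of $\delta_0$. Choose $\delta_0$ so that this is at most $\varrho_0/2$. Then $p^*\in\mathcal C$, and Proposition 3.2(ii) applies throughout $\mathcal C$. We condition on such an initialisation.

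*Step 2: gradient steps.* Let $\Pi_k$ be the orthogonal projection on $E_{\delta_k}$, and $w_k=p_k-p^*$. By the divergence theorem in $E_{\delta_k}$, as in [11],

$$
\mathbb E_kG_k=\Pi_k\,\mathbb E_k\nabla\mathrm J(p_k+\delta_k\zeta'),
$$

where $\zeta'$ is uniform in the unit ball of $E_{\delta_k}$. We have $\|\nabla\mathrm J(p_k)\|\le C\|w_k\|$, and $\|(1-\Pi_k)w_k\|\le C\delta_k$ because $p_k,p^*\in\Theta$. Hence

$$
\langle\mathbb E_kG_k,w_k\rangle\ge\langle\nabla\mathrm J(p_k),w_k\rangle-C\delta_k\|w_k\|\ge c_0\|w_k\|^2-C\delta_k\|w_k\| .
$$

Also $\mathbb E_k\|G_k\|^2\le C\delta_k^{-2-2d/s}=Ck\delta_k^2$. Lemma 3.1 yields $\mathbb E\|w_k\|^2\le C\delta_k^2$.

By (3.1), the expected regret of step $k$ is at most $C\delta_k^2=Ck^{-s/(2s+d)}$. Summing over $k$ and adding the $O(\sqrt n)$ of Step 1 proves the claim. $\square$

## 4 Lower bounds

Throughout this section $\mu_0=1$ and $b=f=0$, and the constants depend only on $(d,s,T,\lambda,\nu)$. The flow of a policy is then known to the planner, so policies that also depend on $\mu_t$ would bring no advantage. The zero feedback has flow $1$. By (2.1) and Lemma 2.1, the control cost satisfies

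$$
I(\alpha):=\int_QL(\alpha)\mu\ \ge\ c\|\alpha\|^2\ \ge\ c_1|\mu_T-1|_2^2. \tag{4.1}
$$

Fix $\Psi\in C_c^\infty((0,1)^d)$ such that $\psi=\partial_1\Psi$ has $L^2$ norm one. For an integer $N\ge1$, put $D=N^d$ and $e_j(x)=D^{1/2}\psi(Nx-j)$, $j\in\{0,\dots,N-1\}^d$. These functions are orthonormal, have mean zero, and have disjoint supports. For $\sigma\in\{-1,1\}^D$, let

$$
\phi_\sigma=\eta D^{-1/2}\sum_j\sigma_je_j,\qquad \eta=\eta_0N^{-s}.
$$

We take $\eta_0$ so small that $\|\phi_\sigma\|_{C^s}\le1$. The constants in (4.2)–(4.5) do not depend on $\eta_0$.

### 4.1 Private and shared terminal costs

Consider the two terminal costs

$$
g^{\rm pr}_\sigma(x,\mu)=\phi_\sigma(x),\qquad g^{\rm sh}_\sigma(x,\mu)=\langle\phi_\sigma,\mu\rangle .
$$

In the first, each agent pays for its own position. In the second, the bill is shared. Both define the same control problem,

$$
J_\sigma(\alpha)=I(\alpha)+\langle\phi_\sigma,\mu_T\rangle .
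$$

Let $\alpha_\sigma=h(\nabla u_\sigma)$ be its optimal feedback, with flow $\mu^\sigma$. For the private cost, $\mathcal R=0$ in (2.4), so

$$
J_\sigma(\alpha)-J_\sigma^*\ge c\|\alpha-\alpha_\sigma\|^2. \tag{4.2}
$$

For small $\kappa_0$, the private models therefore lie in $\mathcal M_0$ and the shared models in $\mathcal M_{\rm sm}$.

**Proof of the lower bounds in Theorem 2.1(i) and (ii).**

*Step 1: the gain from knowing $\sigma$.* Let $U_t=P_{T-t}\phi_\sigma$. Itô's formula gives $J_\sigma(\alpha)=\int_Q[L(\alpha)+\alpha\cdot\nabla U]\mu$. For $\alpha=h(\nabla U)$ the bracket is $H(\nabla U)\le-c|\nabla U|^2$, since $|\nabla U|\le1$. Furthermore,

$$
\|\nabla U\|^2=|\phi_\sigma|_2^2-|U_0|_2^2\ge(1-e^{-4\pi^2T})\eta^2 .
$$

Thus, for some $c_2>0$,

$$
J_\sigma^*\le-4c_2\eta^2. \tag{4.3}
$$

*Step 2: information.* Fix an algorithm and draw $\sigma$ uniformly. Let $\mathbb P_\sigma$ be the law of the private randomness and of all the observations. Let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed, and let $\mu^k$ be the flow in episode $k$. Given the past, only the mean of the observed terminal cost depends on $\sigma$. The chain rule for relative entropy gives

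$$
\mathrm{KL}(\mathbb P_\sigma|\mathbb P_{\sigma^j})=\frac12\sum_{k=1}^n\mathbb E_\sigma\big[(g_\sigma-g_{\sigma^j})^2(X^k_T,\mu_T^k)\big].
$$

Set $\mathcal I=\mathbb E\sum_j\mathrm{KL}(\mathbb P_\sigma|\mathbb P_{\sigma^j})$ and $\Sigma=\sum_k\mathbb E|\mu_T^k-1|_2^2$. Disjointness of the supports and Bessel's inequality give, respectively,

$$
\mathcal I\le Cn\eta^2\quad\text{(private)},\qquad \mathcal I\le\frac{2\eta^2}{D}\,\Sigma\quad\text{(shared)}. \tag{4.4}
$$

If a uniform sign selects one of two densities $q_+,q_-$, its posterior mean has second moment

$$
\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le\mathrm{KL}(q_\pm|q_\mp).
$$

Apply this to $\sigma_j$ given the other signs, and then use Jensen's inequality. The conditional mean $\hat\phi_k$ of $\phi_\sigma$, given the information used to choose $\pi_k$, thus satisfies $\mathbb E|\hat\phi_k|_2^2\le\eta^2\mathcal I/D$.

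*Step 3: regret.* By (4.1) and Young's inequality,

$$
\sum_{k=1}^n\mathbb EJ_\sigma(\pi_k)\ge\sum_{k=1}^n\mathbb E\big[c_1|\mu_T^k-1|_2^2+\langle\hat\phi_k,\mu_T^k-1\rangle\big]\ge\frac{c_1}2\Sigma-\frac{n\eta^2}{2c_1D}\,\mathcal I .
$$

In the private case, the right side is at least $-2c_2n\eta^2$ when $n\eta^2/D$ is small enough. This holds for $N=\lceil Cn^{1/(2s+d)}\rceil$ with $C$ large.

In the shared case, the right side is nonnegative when $n\eta^4/D^2\le c_1^2/2$, whatever the value of $\Sigma$. This holds for $N=\lceil Cn^{1/(4s+2d)}\rceil$ with $C$ large.

In both cases, (4.3) shows that the average regret is at least $2c_2\eta^2\asymp N^{-2s}$ for some $\sigma$. These are the two announced bounds. $\square$

**Remark 4.1 (On exploration).** The two bounds in (4.4) explain the square root. Information about a private cost accumulates in every episode. Information about a shared cost accumulates only when the population law is displaced, and (4.1) charges for each displacement. In particular, the policy $\nu$ has maximal entropy but reveals nothing about $g_\sigma^{\rm sh}$.

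### 4.2 A hidden terminal cost

**Proof of the lower bound in Theorem 2.1(iii).**

*Step 1: size of the optimum.* We claim that

$$
\|\alpha_\sigma\|\le C\eta,\qquad |\mu_T^\sigma-1|_\infty\le K_0\eta. \tag{4.5}
$$

Let $y(\tau)=|\nabla u_\sigma(T-\tau)|_\infty$. Since $|H(p)|\le C|p|$, Duhamel's formula gives

$$
y(\tau)\le y_0(\tau)+C\int_0^\tau(\tau-\tau')^{-1/2}y(\tau')\,\mathrm d\tau',\qquad y_0(\tau)=C\eta\min\{N,(N\tau)^{-1}\}.
$$

Here we used that $\phi_\sigma$ is a derivative of a function bounded by $C\eta/N$. By (A.1) in the appendix, $\|y\|_{L^2}\le C\|y_0\|_{L^2}\le C\eta$, which proves the first bound. By (A.2), the inequality above and Fubini's theorem,

$$
|\mu_T^\sigma-1|_\infty\le C\int_0^T\frac{y(\tau)}{\sqrt\tau}\mathrm d\tau\le C\int_0^T\frac{y_0(\tau)}{\sqrt\tau}\mathrm d\tau+C\int_0^Ty(\tau)\log\frac{eT}{\tau}\,\mathrm d\tau\le K_0\eta .
$$

*Step 2: the models.* Take $K\ge2K_0$. Let $\omega$ be smooth, with $\omega(z)=z$ for $|z|\le K$, $|\omega|\le2K$ and $0\le\omega'\le1$. Let $\Phi$ be smooth, with

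$$
\Phi(z)=z+2c_2\ \ (z\le-3c_2),\qquad\Phi(z)=0\ \ (z\ge-c_2),\qquad\Phi(z)\ge\min\{0,z+2c_2\}.
$$

Define

$$
z_j(\mu)=\frac{D^{1/2}}{\eta}\langle e_j,\mu\rangle,\qquad Z_\sigma(\mu)=\frac1D\sum_j\sigma_j\,\omega(z_j(\mu)),\qquad \tilde g_\sigma(\mu)=\eta^2\Phi(Z_\sigma(\mu)).
$$

The flat derivative of $\tilde g_\sigma$ is $\Phi'(Z_\sigma)\,\eta D^{-1/2}\sum_j\sigma_j\omega'(z_j)e_j$. Once $K$ is fixed, Assumption 2.1 therefore holds for small $\eta_0$.

*Step 3: non-degeneracy.* Let $\tilde J_\sigma$ be the corresponding cost. By (4.5), $|z_j(\mu_T^\sigma)|\le K_0$. Hence $\eta^2Z_\sigma(\mu^\sigma_T)=\langle\phi_\sigma,\mu_T^\sigma\rangle\le-4c_2\eta^2$, and

$$
\tilde J_\sigma(\alpha_\sigma)=J_\sigma^*+2c_2\eta^2\le-2c_2\eta^2. \tag{4.6}
$$

If $|z_j(\mu)|>K$, then $|z_j(\mu)|\le4K^{-1}(z_j(\mu)-z_j(\mu_T^\sigma))^2$. By Bessel's inequality and Lemma 2.1, for any feedback $\alpha$ with flow $\mu$,

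$$
|\eta^2Z_\sigma(\mu_T)-\langle\phi_\sigma,\mu_T\rangle|\le\frac4K|\mu_T-\mu_T^\sigma|_2^2\le\frac CK\|\alpha-\alpha_\sigma\|^2 .
$$

Consequently,

$$
\tilde J_\sigma(\alpha)-\tilde J_\sigma(\alpha_\sigma)\ge\min\Big\{I(\alpha)+2c_2\eta^2,\ J_\sigma(\alpha)-J_\sigma^*-\frac CK\|\alpha-\alpha_\sigma\|^2\Big\}.
$$

The first entry is at least $c\|\alpha-\alpha_\sigma\|^2$ by (4.1) and (4.5). So is the second, by (4.2), once $K$ is large. Thus these models belong to $\mathcal M_{\rm Lip}$ for small $\kappa_0$.

*Step 4: regret.* For a fixed measure $\mu$ and uniform $\sigma$, Hoeffding's inequality gives $\mathbb P(Z_\sigma(\mu)<-c_2)\le e^{-cD}$. Choose $N\asymp(\log n)^{1/d}$ so that $ne^{-cD}\le1/2$.

Run the algorithm with $g=0$, independently of $\sigma$. With probability at least $1/2$, all its terminal laws satisfy $Z_\sigma\ge-c_2$. On this event, the run with $g=\tilde g_\sigma$ and the same randomness is identical, and each episode has nonnegative cost. By (4.6), the average regret is at least $c_2\eta^2\asymp(\log n)^{-2s/d}$ for some $\sigma$. $\square$

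## Appendix A Proofs of the analytic results

### A.1 Proofs of Lemma 2.1 and Proposition 2.1

We use the heat estimate $|\nabla^jP_t\phi|_q\le C_jt^{-j/2}|\phi|_q$ and the following Gronwall inequality. For $0\le y\in L^q(0,T)$ and $1\le q\le\infty$,

$$
y(t)\le y_0(t)+C\int_0^t(t-t')^{-1/2}y(t')\,\mathrm dt'\quad\Longrightarrow\quad\|y\|_{L^q}\le C'\|y_0\|_{L^q}. \tag{A.1}
$$

To see this, multiply by $e^{-Mt}$ with $M$ large and apply Young's convolution inequality. The flow of a feedback $\alpha$ solves

$$
\mu_t=P_t\mu_0-\int_0^t\mathrm{div}\,P_{t-t'}V_{t'}\,\mathrm dt',\qquad V=(\alpha+b(\cdot,\mu))\mu . \tag{A.2}
$$

**Proof of Lemma 2.1.** A unit diffusion with bounded measurable drift has two-sided Gaussian bounds on $[0,T]$, see [2]. This gives $c\le\mu\le C$.

For $\rho=\mu-\mu'$, we have $|V_t-V_t'|_2\le C(|\alpha_t-\alpha_t'|_2+|\rho_t|_2)$ and the energy inequality $\frac{\mathrm d}{\mathrm dt}|\rho_t|_2^2\le|V_t-V'_t|_2^2$. Gronwall's lemma gives the second bound.

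The gradient of the heat kernel lies in $L^{q/(q-1)}(Q)$ for $q>d+2$. As $V,V'$ are bounded, (A.2) yields $\|\rho\|_\infty\le C\|V-V'\|_{L^q}\le C\|V-V'\|^{2/q}$. Take $q=2d+6$. $\square$

**Proof of Proposition 2.1.**

*Step 1: the identity.* The Duhamel map for $\nabla v$ is a contraction in an exponentially weighted supremum norm, and (A.1) gives the bound on $\nabla v$. Testing the Fokker–Planck equation against $v$ gives

$$
J(\alpha)=\langle v_0,\mu_0\rangle+\int_Q\big[L(\alpha)+\alpha\cdot\nabla v+F_t(\cdot,\mu_t)-S\big]\mu+\langle g(\cdot,\mu_T)-v_T,\mu_T\rangle .
$$

Subtract the same formula for $\bar\alpha$ and use (2.2). This is (2.4).

*Step 2: a restricted problem.* For $0<\epsilon<1$, the function $L$ is continuous on $K_\epsilon=(1-\epsilon)\mathrm{co}(A)$. Consider a minimising sequence of $K_\epsilon$-valued feedbacks. By (A.2), their flows are equicontinuous on $Q$. Along a subsequence the flows converge uniformly and the feedbacks converge weakly, so we can pass to the limit in (A.2). By convexity of $L$, the limit $\bar\alpha$ is a minimiser.

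Apply (2.4) with $m'=m$ and $\alpha=\bar\alpha+\theta(\beta-\bar\alpha)$, where $\beta$ is $K_\epsilon$-valued. Lemma 2.1 and the continuity of the flat derivatives give $\mathcal R=o(\theta)$. Using convexity and letting $\theta\downarrow0$, we get

$$
\int_Q\big[L(\beta)-L(\bar\alpha)+(\beta-\bar\alpha)\cdot\nabla v\big]m\ge0 .
$$

Thus $\bar\alpha$ minimises $a\mapsto L(a)+a\cdot\nabla v$ over $K_\epsilon$ almost everywhere. This minimum has absolute value at most $C|\nabla v|$, uniformly in $\epsilon$. By (A.1), $\|\nabla v\|_\infty\le R$ with $R$ independent of $\epsilon$.

*Step 3: removing the restriction.* Choose $\epsilon_0$ so that $h(p)\in K_{\epsilon_0}$ whenever $|p|\le R$. For $\epsilon\le\epsilon_0$, we obtain $\bar\alpha=h(\nabla v)\in K_{\epsilon_0}$, so the restricted minimum does not depend on $\epsilon$. For any feedback $\alpha$, Lemma 2.1 and the inequality $L((1-\epsilon)\alpha)\le L(\alpha)$ give $\limsup_{\epsilon\to0}J((1-\epsilon)\alpha)\le J(\alpha)$. Hence $\bar\alpha$ is optimal among all feedbacks. It comes from a Gibbs policy, so its cost is $J^*$. $\square$

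### A.2 Regularity of the optimum and proof of Proposition 3.1

Let $S^*$ be the source term in the equation for $u$, and let $V^*=(\alpha^*+b(\cdot,\mu^*))\mu^*$. Define

$$
\mathcal K(\phi,S)(t)=\nabla P_{T-t}\phi+\int_t^T\nabla P_{t'-t}S_{t'}\,\mathrm dt' .
$$

Any solution of (2.3) satisfies $\nabla v=\mathcal K(v_T,S)$. By Fourier expansion,

$$
\|\mathcal K(\phi,S)\|_{L^2H^j}\le C\big(\|\phi\|_{H^j}+\|S\|_{L^2H^{j-1}}\big),\qquad j\ge0. \tag{A.3}
$$

**Lemma A.1.** *Under Assumption 2.1, let $v$ solve (2.3) with $\bar\alpha=\alpha^*$ and any flow $m'$. Then*

$$
\|\nabla v\|_\infty+\|v_T\|_{H^s}+\|S\|_{L^2H^s}+\|V^*\|_{L^2H^s}\le C.
$$

**Proof.** The first two terms are bounded by Proposition 2.1 and Assumption 2.1. By the Moser inequalities [23, Ch. 13, §3], products and compositions with smooth functions preserve bounded subsets of $B_j=L^\infty(Q)\cap L^2H^j$. The terms in $\mathcal T$ are bounded in $C^s$.

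Start with $v=u$, for which $L(\alpha^*)+\alpha^*\cdot p^*=H(p^*)$. For $j\le s$, a bound on $p^*$ in $B_j$ gives one on $S^*$ in $B_j$. If $j<s$, (A.3) then bounds $p^*$ in $B_{j+1}$. By induction, $p^*$, $S^*$, $\alpha^*$ and $L(\alpha^*)$ are bounded in $B_s$.

The same induction now applies to $(\nabla v,S)$ for general $m'$. Through (A.2), it also applies to $(\mu^*,V^*)$. $\square$

**Lemma A.2.** *Under Assumptions 2.1 and 2.3, with $\vartheta(t)=\min(t,T-t)$,*

$$
|\partial_t^jS^*_t|_\infty\le C\vartheta(t)^{-j},\qquad 0\le j\le r,\quad 0<t<T .
$$

**Proof.** Regard $z_t=(p_t^*,\mu_t^*)$ as a bounded curve of continuous functions on $\mathbb T^d$, with the supremum norm. The pair $(S_t^*,V_t^*)$ is the image of $z_t$ by a map that does not depend on $t$. By Assumption 2.3, this map has $r+1$ bounded derivatives. Hence a bound on $z$ in the Hölder class $C^\beta$ in time, $\beta\le r$, gives one on $(S^*,V^*)$.

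Fix $t_0$, set $\tau=\vartheta(t_0)/2$, and rescale time by $t=t_0+\tau\theta$, $\theta\in[-1,1]$. Then

$$
\mu^*(\theta)=P_{\tau(1+\theta)}\mu^*(-1)-\int_{-1}^\theta\tau\,\mathrm{div}P_{\tau(\theta-\theta')}V^*(\theta')\,\mathrm d\theta',
$$

$$
p^*(\theta)=P_{\tau(1-\theta)}p^*(1)+\int_\theta^1\tau\,\nabla P_{\tau(\theta'-\theta)}S^*(\theta')\,\mathrm d\theta' .
$$

The first terms are smooth inside $(-1,1)$, uniformly in $\tau$. The operator-valued kernel $\mathsf k(\theta)=\tau\nabla P_{\tau\theta}\mathbf 1_{\theta>0}$ satisfies $\|\mathsf k^{(j)}(\theta)\|\le C_j\theta^{-1/2-j}$ for $\theta>0$, also uniformly in $\tau$. It is therefore smooth away from zero, and

$$
\int_{-2}^2\|\mathsf k(\theta+a)-\mathsf k(\theta)\|\,\mathrm d\theta\le C|a|^{1/2}.
$$

Suppose that a bounded function is $C^\beta$ on an interval, where $\beta=0$ means only boundedness. Splitting it with a smooth cutoff shows that its convolution with $\mathsf k$ is $C^{\beta'}$ on any smaller interval, for every $\beta'<\beta+1/2$.

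Starting from $\beta=0$, finitely many such steps bound $z$, and then $S^*$, in $C^r$ near $\theta=0$. Scaling back proves the lemma. $\square$

**Proof of Proposition 3.1.** Let $\Theta$ be the $L^2$ closure of the set of all $p=\mathcal K(\phi,S)$ such that

$$
\|p\|_\infty\le R,\qquad \|\phi\|_{H^s}+\|S\|_{L^2H^s}\le C,\qquad |\partial_t^jS_t|_\infty\le C\vartheta(t)^{-j}\quad(0\le j\le r),
$$

with the constants of the two lemmas. This set is convex and contains $p^*$. By (A.3) with $j=0$, it suffices to approximate $\phi$ in $L^2$ and $S$ in $L^2H^{-1}$.

Keeping the Fourier modes $|\xi|\le\delta^{-1/s}$ of $\phi$ leaves an error $O(\delta)$ and uses $O(\delta^{-d/s})$ dimensions.

For $S$, take $M=\lceil\delta^{-1/r}\rceil$ and the mesh $t_i=\frac T2(i/M)^{2r+1}$, $0\le i\le M$, reflected about $T/2$. Replace $S$ by zero on the two end intervals, and by a Taylor polynomial in time of degree $r-1$ on each of the others. On $[t_i,t_{i+1}]$, $i\ge1$, the error is $O(i^{-r})$ and the length is $O(i^{2r}M^{-2r-1})$. The squared $L^2(Q)$ error is thus $O(M^{-2r})=O(\delta^2)$.

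Now keep the spatial modes $|\xi|\le\delta^{-1/(s+1)}$ of this approximation. The discarded modes of $S$ have $L^2H^{-1}$ norm $O(\delta)$, so the total error is still $O(\delta)$. The number of dimensions used is

$$
O\big(\delta^{-1/r-d/(s+1)}\big)=O\big(\delta^{-d/s}\big),
$$

by the choice of $r$. Let $E_\delta$ be the image of these two spaces under $\mathcal K$. The set $\Theta$ is closed, bounded and uniformly approximable by finite-dimensional spaces, hence compact. $\square$

### A.3 Proof of Proposition 3.2

*Step 1: the remainder.* Take $m'=m$ in (2.3) and put $\rho=\mu-m$. By (2.2) and Taylor's formula in the measure argument,

$$
\mathcal R(\mu)=\mathcal Q(\rho,\rho)+O\big(\sup_t|\rho_t|_1^3\big), \tag{A.4}
$$

where

$$
\mathcal Q(\rho,\rho')=\int_0^T\langle\Gamma_t,\rho_t\otimes\rho_t'\rangle\,\mathrm dt+\langle\Gamma,\rho_T\otimes\rho_T'\rangle,
$$

$$
\Gamma(y,y')=g_\mu(y',m_T)(y)+\frac12\int g_{\mu\mu}(x,m_T)(y,y')\,m_T(\mathrm dx).
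$$

The kernel $\Gamma_t$ is defined in the same way from $(F_t,m_t)$. For the feedbacks used below, $\Gamma_t$ is uniformly bounded, and $\Gamma$ is uniformly bounded and Lipschitz.

*Step 2: proof of (i).* Apply (2.4) to $\bar\alpha=h(\chi(p))$ and $\alpha=h(\chi(p'))$. The bracket equals $B(p')-B(p)$, where

$$
B(q)=L(h(\chi(q)))+h(\chi(q))\cdot\nabla v
$$

has bounded first and second derivatives in $q$. Lemma 2.1 and (A.4) give

$$
\big|\mathrm J(p')-\mathrm J(p)-\langle m\nabla_qB(p),p'-p\rangle\big|\le C\|p'-p\|^2 .
$$

On a Hilbert space, this two-sided bound for all $p,p'$ implies that the gradient is Lipschitz.

*Step 3: the remainder along a ray.* We turn to (ii), and take $\bar\alpha=\alpha^*$. Let $w=p-p^*$ and $\varrho=\|w\|\le1$. The difficulty is that $w$ need not be small pointwise. Fix $\epsilon\in(0,1)$ and set $G=\{|w|\le\epsilon\}$.

For $\theta\in[0,1]$, let $\mu^\theta$ be the flow of $p^*+\theta w$, and let $\tilde\mu$ be the flow of $p^*+w\mathbf 1_G$. We claim that

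$$
|\mathcal R(\mu^\theta)-\theta^2\mathcal R(\tilde\mu)|\le C\varrho^3/\epsilon. \tag{A.5}
$$

Write the two feedbacks as $\alpha^*+\beta^\theta$ and $\alpha^*+\tilde\beta$, and their flows as $\mu^*+\rho^\theta$ and $\mu^*+\tilde\rho$. Taylor's formula on $G$, and the inequality $|w|\le|w|^2/\epsilon$ outside $G$, give

$$
|\beta^\theta-\theta\tilde\beta|\le C|w|^2/\epsilon .
$$

For either pair $(\beta,\rho)$, the flux in (A.2) satisfies $V-V^*=\beta\mu^*+\mathcal B\rho+e$, where

$$
\mathcal B\rho=(\alpha^*+b(\cdot,\mu^*))\rho+\mu^*\langle b_\mu(\cdot,\mu^*),\rho\rangle,\qquad \|e\|_{L^1(Q)}\le C\varrho^2 .
$$

The last bound follows from Lemma 2.1 and Assumption 2.3. At each time, $\mathcal B$ is a linear operator of norm at most $C$ on $L^1(\mathbb T^d)$. Hence $z=\rho^\theta-\theta\tilde\rho$ solves

$$
z_t=-\int_0^t\mathrm{div}P_{t-t'}Z_{t'}\,\mathrm dt',\qquad Z=\mathcal Bz+e',\qquad\|e'\|_{L^1(Q)}\le C\varrho^2/\epsilon .
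$$

By (A.1) with $q=1$, both $z$ and $Z$ have $L^1(Q)$ norm at most $C\varrho^2/\epsilon$. Moreover, for Lipschitz $\phi$,

$$
|\langle\phi,z_T\rangle|\le|\nabla\phi|_\infty\|Z\|_{L^1(Q)}.
$$

Since $\Gamma_t$ is bounded and $\Gamma$ is Lipschitz,

$$
\mathcal Q(\rho^\theta,\rho^\theta)-\theta^2\mathcal Q(\tilde\rho,\tilde\rho)=\mathcal Q(z,\rho^\theta)+\mathcal Q(\theta\tilde\rho,z)=O(\varrho^3/\epsilon).
$$

Together with (A.4), this proves (A.5).

*Step 4: proof of (ii).* Define pointwise

$$
\ell(\theta)=L(h(p^*+\theta w))+h(p^*+\theta w)\cdot p^*-H(p^*).
$$

Then $\ell(0)=0$ and $\ell'(\theta)=-\theta\,w\cdot Dh(p^*+\theta w)w$, so that

$$
|\ell|+|\ell''|\le C|w|^2,\qquad\ell'(1)\ge c|w|^2,\qquad|\ell'(1)-2\ell(1)|\le C|w|^3. \tag{A.6}
$$

Let $j(\theta)=\mathrm J(p^*+\theta w)-J^*$ and $\iota=\varrho^{1/(d+3)}+\varrho/\epsilon$. By (2.4), (A.5) and the uniform estimate of Lemma 2.1,

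$$
j(\theta)=\int_Q\ell(\theta)\mu^*+\theta^2\mathcal R(\tilde\mu)+O(\iota\varrho^2).
$$

In the same way, Assumption 2.2 applied to the feedback $h(p^*+w\mathbf 1_G)$ gives

$$
\int_G\ell(1)\mu^*+\mathcal R(\tilde\mu)\ge c\|w\mathbf 1_G\|^2-C\iota\varrho^2. \tag{A.7}
$$

By part (i), $j'(1)\ge\epsilon^{-1}(j(1)-j(1-\epsilon))-C\epsilon\varrho^2$. As $|\mathcal R(\tilde\mu)|\le C\varrho^2$, it follows that

$$
j'(1)\ge\int_Q\ell'(1)\mu^*+2\mathcal R(\tilde\mu)-C(\epsilon+\iota/\epsilon)\varrho^2 .
$$

On $G$, use the last bound in (A.6) and then (A.7). Outside $G$, use the middle bound in (A.6). We obtain

$$
\langle\nabla\mathrm J(p),w\rangle=j'(1)\ge\big(c-C\epsilon-C\iota/\epsilon\big)\varrho^2 .
$$

It remains to choose first $\epsilon$ and then $\varrho_0$ small enough. $\square$

## Appendix B The remaining upper bounds

### B.1 Models without interaction

We estimate $x^*=(b,f,g)$ online and act greedily. Let $\mathcal C$ be the $L^2(\mathbb T^d)$ closure of the set of triples whose components have $C^s$ norm at most $\Lambda$. Given $x_k=(\hat b,\hat f,\hat g)\in\mathcal C$, solve

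$$
-\partial_t\hat u-\tfrac12\Delta\hat u=H(\nabla\hat u)+\hat b\cdot\nabla\hat u+\hat f,\qquad\hat u_T=\hat g,
$$

and use the Gibbs policy with mean $\alpha=h(\nabla\hat u)$. Since $H$ is Lipschitz and $\nabla u$ is bounded, the energy estimate for $\hat u-u$ gives $\|\nabla\hat u-\nabla u\|\le C|x_k-x^*|_2$. By (2.4) with $\mathcal R=0$, the regret of this episode is at most $C|x_k-x^*|_2^2$.

Let $(e_j)$ be the real Fourier basis, ordered by frequency. Put $\gamma=s/(2s+d)$ and $D_k=\lceil k^{1-2\gamma}\rceil$. For $j\le D_k$, let the $j$-th coefficients of the three components of $G_k$ be

$$
\int_0^Te_j(X_t)\big[(\alpha(t,X_t)+\hat b(X_t))\mathrm dt-\mathrm dX_t\big],\qquad\int_0^Te_j(X_t)(\hat f-f)(X_t)\,\mathrm dt,\qquad e_j(X_T)\big(\hat g(X_T)-g^{\rm obs}\big),
$$

where $g^{\rm obs}$ is the observed terminal cost. The other coefficients are zero. All these quantities are observed, and $\mathbb E_k|G_k|_2^2\le CD_k$.

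The mean $\mathbb E_kG_k$ is obtained by multiplying each component of $x_k-x^*$ by $\int_0^T\mu_t\,\mathrm dt$ or by $\mu_T$, and keeping the first $D_k$ modes. These weights lie in $[c,C]$, and the discarded modes of $x_k-x^*$ have norm $O(D_k^{-s/d})=O(k^{-\gamma})$.

Lemma 3.1 therefore applies to the projected update, with $c_0$ a lower bound for the weights. It gives $\mathbb E|x_k-x^*|_2^2\le Ck^{-2s/(2s+d)}$. Averaging over $k$ proves the upper bound in Theorem 2.1(i). $\square$

### B.2 Lipschitz interaction

Here we use only Assumption 2.1 and the condition $2s\le d$. We rely on a consequence of Carl's inequality [6, 7]: if an operator between Hilbert spaces has singular values $O(j^{-\gamma})$, then the image of the unit ball has a $\delta$-net of size at most $\exp(C\delta^{-1/\gamma})$.

*Step 1: singular values.* Regard $\mathcal K$ as an operator from $H^s\times L^2H^s$ to $L^2(Q;\mathbb R^d)$. We approximate it within $O(\delta)$ by an operator of rank $O(\delta^{-d/s})$. The first argument is treated as in Proposition 3.1.

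For the second, let $v_\xi$ be the Fourier coefficients of $\int_t^TP_{t'-t}S_{t'}\,\mathrm dt'$. In $L^2(0,T)$ they satisfy $\|\dot v_\xi\|+|\xi|^2\|v_\xi\|\le C\|S_\xi\|$. Discard the modes $|\xi|>K=\delta^{-1/(s+1)}$. For $0<|\xi|\le K$, replace $v_\xi$ by its averages on $\lceil|\xi|^{1-s}/\delta\rceil$ equal time intervals. The error on the gradient is at most $C\delta\|S\|_{L^2H^s}$, and the rank is at most

$$
C\big(K^d+\delta^{-1}K^{d+1-s}\big)\le C\delta^{-(d+2)/(s+1)}\le C\delta^{-d/s}.
$$

Thus $\mathcal K$ has singular values $O(j^{-s/d})$.

By Lemma A.1, as the model varies, the fields $p^*$ admit a $\delta$-net of size $\exp(C\delta^{-d/s})$. The same holds for the flows $\mu^*$. Indeed, write $\mu_0-1=\mathrm{div}\,\phi$ with $\phi$ bounded in $H^s$. After time reversal, (A.2) expresses $\mu^*-1$ as the sum over $i$ of the $i$-th components of $\mathcal K(\phi_i,-V_i^*)$. Hence the bounded matrix fields $\mathsf W=\mu^*Dh(p^*)$ also admit such a net, which we take to consist of fields of this form.

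*Step 2: a finite set of policies.* For each $\hat{\mathsf W}$ in this net, the operator $\mathcal K^*\hat{\mathsf W}\mathcal K$ has singular values $O(j^{-2s/d})$. We can therefore partition the set of all the fields $p^*$ into $\exp(C\delta^{-d/s})$ cells, within each of which

$$
\|p-p'\|\le\delta,\qquad\|\mathcal K^*\hat{\mathsf W}(p-p')\|_{H^s\times L^2H^s}\le\delta^2. \tag{B.1}
$$

Choose one point in each cell, for each $\hat{\mathsf W}$. This gives a set $\mathcal N_\delta$ of size at most $\exp(C\delta^{-d/s})$, independent of the model.

*Step 3: one of these policies is nearly optimal.* Fix a model, and take $\hat{\mathsf W}$ within $\delta$ of its field $\mathsf W$. Let $p\in\mathcal N_\delta$ represent the cell of $p^*$, put $w=p-p^*$, and let $\mu$ be the flow of $h(p)$.

Apply (2.4) with $\bar\alpha=\alpha^*$ and $m'=\mu$, for which the remainder vanishes. By Lemma A.1, $q=\nabla v-p^*$ is uniformly bounded and equals $\mathcal Kx$ for some $x$ of norm at most $C$. Taylor's formula, Lemma 2.1 and (B.1) give

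$$
J(h(p))-J^*=\langle\mathsf Ww,q\rangle+O(\delta^2)=\langle\mathcal K^*\hat{\mathsf W}w,x\rangle+O(\delta^2)=O(\delta^2).
$$

*Step 4: regret.* We may assume that $n$ is large. Take $\delta=C(\log n)^{-s/d}$, with $C$ so large that $|\mathcal N_\delta|\le\sqrt n$. Use each of the corresponding Gibbs policies $\lceil n^{1/4}\rceil$ times, and then keep the one with the least average cost.

The observations are uniformly sub-Gaussian, so the largest estimation error has expectation $O(n^{-1/8}\sqrt{\log n})$. The average regret is therefore at most

$$
C\big(n^{-1/4}+n^{-1/8}\sqrt{\log n}+\delta^2\big)\le C(\log n)^{-2s/d}.
$$

This completes the proof of Theorem 2.1. $\square$

## References

[1] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

[2] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

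[3] E. Bayraktar, M. Hernandez, Q. Yan, Y. Zhu. Mean-field PhiBE: continuous-time mean-field reinforcement learning from discrete-time data. arXiv:2606.26498.

[4] A. Briani, P. Cardaliaguet. Stable solutions in potential mean field game systems. *NoDEA*, 25, 2018.

[5] P. Cardaliaguet, P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. *NoDEA*, 30, 2023.

[6] B. Carl. Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.*, 41, 1981.

[7] B. Carl, I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

[8] R. Carmona, M. Laurière. Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525.

[9] R. Carmona, M. Laurière, Z. Tan. Linear-quadratic mean-field reinforcement learning: convergence of policy gradient methods. arXiv:1910.04295.

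[10] Z. Cheng, X. Guo, H. Pham, Y. Zhang. Actor-critic learning for extended mean field control with deterministic policies. arXiv:2607.11005.

[11] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[12] N. Frikha, M. Germain, M. Laurière, H. Pham, X. Song. Actor-critic learning for mean-field control in continuous time. arXiv:2303.06993.

[13] N. Frikha, H. Pham, X. Song. Full error analysis of policy gradient learning algorithms for exploratory linear quadratic mean-field control problem in continuous time with common noise. arXiv:2408.02489.

[14] J. Huang, N. He, A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. arXiv:2402.05724.

[15] J. Huang, B. Yardim, N. He. On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*, 2024.

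[16] A. Jamal, S. Mekkaoui, Y. Hafsi, H. Pham. Randomized transport maps for model-free policy-gradient mean-field control. arXiv:2610.11619.

[17] Y. Jia, X. Y. Zhou. Policy gradient and actor-critic learning in continuous time and space: theory and algorithms. *J. Mach. Learn. Res.*, 23, 2022.

[18] D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Commun. Probab.*, 23, 2018.

[19] M. Meunier, H. Pham, C. Reisinger. Model-free policy gradient for discrete-time mean-field control. arXiv:2601.11217.

[20] B. Pásztor, I. Bogunovic, A. Krause. Efficient model-based multi-agent mean-field reinforcement learning. arXiv:2107.04050.

[21] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[22] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

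[23] M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*. Springer, second edition, 2011.
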